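# A √K Threshold for Batched Contract Design With Unknown Technology

Claude

*Autonomous unpublished manuscript*

## Abstract

In *hidden-action principal-agent problems with unknown technology*, the principal knows $K$ candidate actions but not which of them the agent can take. Bollini, Castiglioni and Marchesi (2026) showed that this knowledge permits regret $\widetilde{\mathcal O}(\mathrm{poly}(K,d)\,T^{4/5})$ over $T$ rounds with $d$ outcomes. Their algorithm discovers the technology one action at a time. We determine how far this process can be compressed into a small number $B$ of *batches*, whose outcomes are seen only when the batch ends.

Fix $\alpha\in(0,1/5)$, and consider regret bounds $f\cdot T^{1-\alpha}$ that hold for all horizons and all instances with $K$ candidates. The best factor $f$ is $2^{\Theta(K/B)}$ for $B$ between $2$ and one constant multiple of $\sqrt K$, and it is polynomial beyond another. For example, for regret $T^{9/10}$ and large $K$, $0.27\sqrt K$ batches force $f=2^{\Omega(\sqrt K)}$, while $0.64\sqrt K$ batches give $f=\widetilde{\mathcal O}(\sqrt K)$. The lower bound uses up to $K$ outcomes and holds even if actions are observed. The algorithm above the threshold is efficient. It also attains regret $\widetilde{\mathcal O}(\sqrt K\,T^{4/5})$ with $\mathcal O(\sqrt K\log\log T)$ batches.

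## 1. Introduction

In a *hidden-action principal-agent problem* (Grossman & Hart, 1983), an agent privately picks a costly action, the action produces one of $d$ outcomes at random, and the outcome determines the principal's reward. The principal influences the choice through a *contract*, which promises a payment for each outcome. A principal who does not know the agent can try to learn a good contract over $T$ rounds. Success is measured by the *regret* against the best contract.

Without prior knowledge, the general regret bounds are informative only when $T$ is exponential in the number of outcomes or actions (Zhu et al., 2023; Bacchiocchi et al., 2024). Bollini et al. (2026) avoid this when the principal holds a list of $K$ candidate actions containing the agent's *technology*, that is, the actions really available. Treating every subset of the list as a bandit arm gives a bound exponential in $K$. Their algorithm has regret $\widetilde{\mathcal O}(K^{7/5}d^{4/5}T^{4/5})$.

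That algorithm is sequential: each action it discovers determines where it looks for the next. Even if independent queries are run together, it may have to wait for results order $K$ times. This matters when outcomes arrive slowly, as in healthcare programs that sign many contracts at once and evaluate them months later. In multi-armed bandits, waiting once already gives regret $T^{2/3}$ with a polynomial factor. We therefore ask:

*"How many times must the principal wait for outcomes in order to avoid an exponential dependence on the number of candidate actions?"*

### 1.1. Original Contributions

The answer is of order $\sqrt K$, with no logarithmic gap, for every target rate $T^{1-\alpha}$ with fixed $\alpha\in(0,1/5)$. The table gives the bounds. There, $\rho>0$ is fixed and $K\to\infty$.

| Batches | Worst-case regret | Source |
|---|---|---|
| $\mathcal O(K)$ | $\widetilde{\mathcal O}(K^{7/5}d^{4/5}T^{4/5})$ | Bollini et al. (2026) |
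| $\mathcal O(\sqrt K\log\log T)$ | $\widetilde{\mathcal O}(K^{1/2}T^{4/5})$ | Theorem 6.2 |
| $\rho\sqrt K$ | $\widetilde{\mathcal O}\big(K^{1/2}\,T^{1-\rho^2/(2+5\rho^2)+o(1)}\big)$ | Theorem 6.1 |
| $\rho\sqrt K$ | $\Omega\big(K^{-1}T^{1-e\rho^2/2-o(1)}\big)$, if $\log T=o(\sqrt K)$ | Theorem 4.4 |

For small $\rho$, the last two rows determine the gain in the exponent up to a factor close to $e$. The lower bound uses at most $K$ outcomes and satisfies all the assumptions of Bollini et al. The upper bounds hold for every $d$ and need no general position assumption.

The transition is abrupt (Corollary 6.3). For fixed $\rho<\sqrt{2\alpha/e}$ and $2\le B\le\rho\sqrt K$, the best factor in front of $T^{1-\alpha}$ is $2^{\Theta(K/B)}$. In this range, exhaustive search is optimal up to the constant in the exponent. For fixed $\rho>\sqrt{2\alpha/(1-5\alpha)}$ and $B\ge\rho\sqrt K$, the factor is $\widetilde{\mathcal O}(\sqrt K)$. The lower bound also shows that, for large $K$, the guarantee of Bollini et al. is unattainable with $0.38\sqrt K$ batches.

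### 1.2. Related Works

The closest work is that of Bollini et al. (2026), who introduce the model and prove no lower bound. Their main loop has at most $K$ iterations, each of which fits in two batches; this gives the first row of the table. Without a candidate list, Zhu et al. (2023) give general bounds, and Ai et al. (2026) establish the rate $\widetilde\Theta(T^{d/(d+1)})$ for fixed $d$. Bacchiocchi et al. (2024) treat few actions. Chen et al. (2024) obtain polynomial query complexity under stochastic dominance and diminishing returns. These results allow unlimited adaptivity.

Batched bandits are studied by Perchet et al. (2016) and Gao et al. (2019). There, $\mathcal O(\log\log T)$ batches suffice for nearly optimal regret, whatever the number of arms. Theorem 6.2 borrows their doubly exponential schedule.

Our lower bound follows the layered scheme used in parallel convex optimization, where each batch uncovers one layer of a hidden function (Nemirovski, 1994; Balkanski & Singer, 2018). Bubeck et al. (2019) add a "wall" that masks distant queries, and reach a depth equal to the square root of the dimension up to logarithmic factors. Those constructions hide random directions drawn from a continuum. Here every possible affine piece is on a short public list, so the layers must be hidden differently. Bei et al. (2015) study a converse situation in linear programming, where the index of a violated constraint is revealed but its coefficients are unknown.

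Our algorithm balances two kinds of progress, in the spirit of the $\mathcal O(\sqrt n)$-round matroid basis algorithm of Karp et al. (1988). It uses three standard tools: the envelope formula (Milgrom & Segal, 2002), Scheffé sets (Devroye & Lugosi, 2001), and mixing a contract with the reward vector (Dütting et al., 2021).

## 2. Preliminaries

### 2.1. Hidden-Action Principal-Agent Problems

There is a set $\Omega$ of $d$ outcomes, with rewards $r\in[0,1]^d$. An action $a$ has a cost $c_a\in[0,1]$ and a distribution $F_a$ over $\Omega$. Contracts are vectors $p\in\mathcal P:=[0,1]^d$. The utilities of the agent and the principal are
$$u_a(p):=\langle p,F_a\rangle-c_a,\qquad u^P(p,a):=\langle r-p,F_a\rangle=u_a(r)-u_a(p).$$

The technology $A^\star$ is a finite set of actions, one of which has cost zero. The *best response* $a(p)$ maximizes $u_a(p)$ over $A^\star$. Ties are resolved in the principal's favor, and then by a fixed order. We write $u^P(p):=u^P(p,a(p))$ and $\mathrm{OPT}:=\max_{p\in\mathcal P}u^P(p)$.

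### 2.2. Learning in Batches

The principal knows $r$, $T$, and a list $A\supseteq A^\star$ of $K\ge2$ distinct candidates $(F_a,c_a)$. Actions in $A^\star$ are said to *exist*. In round $t$, the principal offers $p^t$ and an outcome is drawn from $F_{a(p^t)}$. The regret is
$$R_T:=\mathbb E\sum_{t=1}^T\big(\mathrm{OPT}-u^P(p^t)\big).$$
Every summand lies in $[0,2]$.

**Definition 2.1.** A *$B$-batch algorithm* splits the rounds into at most $B$ consecutive batches. It chooses the length of a batch, and the contracts for all of its rounds, using only internal randomness and the outcomes of earlier batches.

Contracts may vary within a batch. An algorithm is *efficient* if its running time in round $t$ is polynomial in $t$ and the input size, counting a random draw as one step.

Bollini et al. assume *general position*: distinct pairs of candidates have distinct hyperplanes $H_{a,b}:=\{p\in\mathbb R^d:u_a(p)=u_b(p)\}$. They also assume that every existing action maximizes the agent's utility under some contract. The latter is only a convention, since removing the other actions from $A^\star$ changes no response.

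### 2.3. Exposed Actions

For nonempty $C\subseteq A$, let $U_C(p):=\max_{a\in C}u_a(p)$, and let $U:=U_{A^\star}$. Then $U\ge0$ on $\mathcal P$ and $U(0)=0$. The *excess* of a candidate and the *gap* of a set are
$$\mathrm{ex}(b):=\max_{p\in\mathcal P}\big(u_b(p)-U(p)\big)\le1,\qquad \mathrm{gap}(C):=\max_{b\in C}\mathrm{ex}(b).$$
Thus $A^\star\subseteq C$ implies $U\le U_C\le U+\mathrm{gap}(C)$ on $\mathcal P$.

An action $b\in C$ is *exposed in $C$* if some $q\in\mathcal P$ satisfies $u_b(q)>u_a(q)$ for all $a\in C\setminus\{b\}$. We call $q$ a *witness*. Let $X(C)$ be the set of exposed actions.

**Lemma 2.2.** *On $\mathcal P$ we have $U_{X(C)}=U_C$. For every $z\in C$, there is a distribution $\lambda$ on $X(C)$ such that $u_z\le\sum_b\lambda_bu_b$ on $\mathcal P$. The set $X(C)$, its witnesses, and $\lambda$ can be computed by linear programming.*

We call $\lambda$ a *dominating mixture* for $z$ in $C$. All proofs are in the appendices.

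## 3. Toward Learning in Few Batches

### 3.1. A Naïve Approach

Suppose that $A^\star\subseteq C$ and that $b$ is exposed in $C$. If $b$ exists, the agent must take it at its witness. The principal can therefore test exposed actions one at a time and delete those that fail. This is a binary decision tree of depth at most $K$. A single batch can advance $h$ levels by running all the tests in the next $h$ levels of the tree.

Throughout, let $\ell:=\ln(2KT)$.

**Proposition 3.1.** *For every $B\ge2$, some $B$-batch algorithm has*
$$R_T\le\mathcal O\Big(\big(B\,2^{\lceil K/(B-1)\rceil}\,\ell\big)^{1/5}\,T^{4/5}\Big).$$

This factor is polynomial in $K$ only when $B=\Omega(K/\log K)$.

### 3.2. Our Approach

Informally, the naïve approach pays a factor of two for each test result that it guesses. Some guesses are much cheaper. Suppose that the excess of $z$ is at least $1-\gamma$ times the gap. Then its dominating mixture puts weight at least $1-\gamma$ on actions that do not exist. If we draw an action from the mixture and guess that it will fail its test, we are right with probability about $1-\gamma$. Hence $M$ guesses in a row cost about $e^{\gamma M}$ attempts.

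With $T^{\Theta(1)}$ attempts, a batch either deletes $M$ actions or shrinks the gap by a factor $T^{-\Theta(1/M)}$. A typical batch deletes at most about $K/B$ actions. After $B$ batches, the gap is therefore about $T^{-\Theta(B^2/K)}$.

Section 4 builds instances on which no algorithm improves on this tradeoff. Section 5 turns the sketch into an algorithm.

## 4. Hiding a Technology Behind Its Own Actions

Fix positive integers $K,B,T$, let $k:=\lceil\ln(2T)\rceil$, and assume $K>8Bk$. The instances have $B$ levels, each with $k$ blocks of $m$ actions. One action in each block exists. The existing actions of a level mask all deeper levels, unless the principal guesses well in all $k$ blocks at once.

### 4.1. Building the Instances

Set
$$m:=\Big\lfloor\frac{K-2}{Bk}\Big\rfloor-1\ge5,\qquad \gamma:=\frac e{m-1},\qquad w_i:=(1-\gamma)^{i-1},$$
$$w:=w_{B+1},\qquad \beta:=\frac1{16K^2},\qquad \epsilon:=\sqrt{\beta w}.$$

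**Outcomes.** There are three outcomes $0,1,2$, together with $D:=Bkm$ triples $(i,s,j)\in[B]\times[k]\times[m]$. Outcomes $1$ and $2$ have reward one, and all others have reward zero. For a contract $p$, define
$$y:=1-p_1+p_0,\qquad x_{i,s,j}:=1-p_2+p_{(i,s,j)}.$$
These quantities are nonnegative on $\mathcal P$ and vanish at $p=r$.

**Candidates.** The *null action* $a_0$ costs zero and always yields outcome $0$. The *target* $a^\star$ costs $3/8$. It gives probability $1/4$ to each of $0,1,2$, and probability $1/(4D)$ to each triple.

There are also two kinds of *decoys*, each described by an affine function $h_b$ of $p$:

- a *wall* for every $(i,s)$, with $h_b:=m\big(\sum_jx_{i,s,j}-y\big)$;
- a *key of level $i$* for every $(i,s,j)$, with $h_b:=w_i\,(y-x_{i,s,j})$.

The distribution and cost of a decoy are defined by the identity
$$u_b=(1-\epsilon)\,u_{a^\star}+\epsilon\,u_{a_0}+\beta h_b-\zeta_b.\tag{1}$$
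The offsets $\zeta_b\in(0,\beta w/16)$ increase strictly along an order that lists the walls first and then the keys level by level. There are $2+Bk(m+1)\le K$ candidates so far. We pad the list to size $K$ with actions that never exist.

**Technologies.** For $\sigma\in[m]^{B\times k}$, the technology $A_\sigma$ consists of $a_0$, $a^\star$, all walls, and the keys $(i,s,\sigma_{i,s})$. We write $\sigma_i:=(\sigma_{i,s})_{s\in[k]}$.

**Lemma 4.1.** *The offsets and padding can be chosen so that the list is valid and in general position. Moreover, $d\le K$, and $\mathrm{OPT}=1/8$ for every $\sigma$.*

### 4.2. Opening a Level

To see past level $i$, the principal must make its existing keys unattractive by raising their coordinates $x_{i,s,j}$. The walls limit how many coordinates can be raised together. We say that $p$ *opens level $i$* if, for every $s\in[k]$,
$$\sum_jx_{i,s,j}\le\Big(1+\frac1m\Big)y\qquad\text{and}\qquad x_{i,s,\sigma_{i,s}}>\gamma y.\tag{2}$$

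**Lemma 4.2.** *For fixed $p$ and uniform $\sigma_i$, the contract $p$ opens level $i$ with probability at most $e^{-k}$.*

**Lemma 4.3.** *Suppose that $p$ does not open level $i$. Then, under $A_\sigma$:*

*(i) no key of a level greater than $i$ maximizes the agent's utility;*

*(ii) $u^P(p)\le\mathrm{OPT}-\epsilon/16$.*

Intuitively, in (ii) the principal either accepts a decoy, which generates less surplus than the target, or leaves the agent a rent to outbid it. By (i), a batch is unlikely to reveal more than one new level. This gives the lower bound.

**Theorem 4.4.** *Let $k=\lceil\ln(2T)\rceil$ and $K>8Bk$. There is a list of $K$ candidates in general position, with at most $K$ outcomes, on which every $B$-batch algorithm has*
$$R_T\ \ge\ \frac{T}{128K}\,\exp\Big(-\frac e2\cdot\frac{B^2k}{K-8Bk}\Big)$$
*for some technology. This remains true if the agent's actions are revealed along with the outcomes.*

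## 5. Learning the Agent's Utility by Random Peeling

The algorithm maintains a set $C\supseteq A^\star$ and reduces its gap. It never needs to certify that a particular action exists.

### 5.1. Testing Actions

For candidates $a,b$, let $E_{b,a}:=\{\omega:F_{b,\omega}>F_{a,\omega}\}$. The following test compares $b$ with the response at $q$, both in distribution and in the agent's utility. Its contracts are chosen before any outcome is seen.

**Algorithm 1** `Test`$(b,q,\delta)$

1. Set $\tau\leftarrow\delta/6$ and $N\leftarrow\lceil\ell/\tau^2\rceil$.
2. Offer $q$ for $N$ rounds. Let $\widehat F$ be the empirical distribution of the outcomes.
3. For $N$ more rounds, offer $vq$ with a fresh uniform $v\in[0,1]$. Let $\widehat U$ be the average of $q_\omega$ over the observed outcomes $\omega$.
4. Accept if $\widehat U\ge u_b(q)-\tau$ and $\widehat F(E_{b,a})\ge F_b(E_{b,a})-\tau$ for all $a\in A$. Otherwise reject.

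A test is *correct* if it accepts when $a(q)=b$ and rejects when $\mathrm{ex}(b)>\delta$.

**Lemma 5.1.** *A test is correct with probability at least $1-T^{-2}$. If $A^\star\subseteq C$, the contract $q$ is a witness for $b$ in $C$, and a correct test rejects, then $b\notin A^\star$.*

### 5.2. Peeling the Candidate Set

A *plan* is a sequence of tests, each prepared on the guess that all the previous ones will reject. Drawing a plan needs no interaction with the agent.

**Algorithm 2** `DrawPlan`$(C,z)$

1. Set $C_1\leftarrow C$.
2. For $j=1,2,\dots$:
   - draw $b_j$ from a dominating mixture for $z$ in $C_j$;
   - let $q_j$ be a witness for $b_j$ in $C_j$;
   - if $b_j=z$, return $(b_1,q_1),\dots,(b_j,q_j)$;
   - otherwise set $C_{j+1}\leftarrow C_j\setminus\{b_j\}$.

**Algorithm 3** `Peel`$(C,L,\delta,\theta)$

1. Repeat $L$ times:
   - for every $z\in C$, draw $\lceil2\ell\theta\rceil$ independent plans with `DrawPlan`$(C,z)$;
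   - in one batch, run `Test`$(b,q,\delta)$ for every entry $(b,q)$ of every plan;
   - for every plan, delete from $C$ the actions in its longest prefix of rejected entries.
2. Return $C$.

The set $C$ can become empty only after an incorrect test. In that case the principal offers the zero contract until the end. Define
$$\kappa(L):=\frac{K+L}{L^2}.$$

**Lemma 5.2.** *Let $A^\star\subseteq C$, $\delta\in(0,1]$ and $\theta\ge1$. Algorithm 3 uses $L$ batches and at most $\mathcal O(LK^2\theta\ell^2/\delta^2)$ rounds. If that many rounds are available, then with probability at least $1-2/T$ it returns a set $C'\supseteq A^\star$ with*
$$\mathrm{gap}(C')\le\delta+\theta^{-1/\kappa(L)}\,\mathrm{gap}(C).$$

### 5.3. Finding an Approximately Optimal Contract

Write $p^\eta:=(1-\eta)p+\eta r$. The principal's utility at $p$ is the rate at which the agent's utility grows as $p$ moves toward $r$. A uniform approximation of $U$ therefore suffices to choose a contract.

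**Lemma 5.3.** *Let $A^\star\subseteq C$ and $\mathrm{gap}(C)\le g$, where $g\in(0,1]$. Set $\eta:=\sqrt g$, and let $\widetilde p$ maximize $U_C(p^\eta)-U_C(p)$ over $\mathcal P$. Then*
$$u^P(\widetilde p^{\,\eta})\ge\mathrm{OPT}-3\sqrt g.$$
*The contract $\widetilde p$ can be found by solving $|C|$ linear programs.*

## 6. Putting Everything Together

The full algorithm peels for $B-1$ batches, and then offers the contract of Lemma 5.3 throughout the last one.

**Theorem 6.1.** *Let $B\ge2$ and $\kappa=\kappa(B-1)$. There is an efficient $B$-batch algorithm with*
$$R_T\le\mathcal O\Big((BK^2\ell^2)^{1/5}\;T^{\,1-\frac1{5+2\kappa}}\Big).$$

Early batches need only coarse tests, so they can afford more plans. Using this observation recovers the exponent $4/5$.

**Theorem 6.2.** *For $T\ge4$, there is an efficient algorithm with $\mathcal O(\sqrt K\log\log T)$ batches and*
$$R_T\le\mathcal O\big(K^{1/2}\ell^{3/5}T^{4/5}\big).$$

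To compare the bounds, let $f_\alpha(K,B)$ be the infimum of the numbers $f$ with the following property: for every $T$, some $B$-batch algorithm has $R_T\le fT^{1-\alpha}$ on all instances with $K$ candidates.

**Corollary 6.3.** *Fix $\alpha\in(0,1/5)$, $0<\rho_1<\sqrt{2\alpha/e}$ and $\rho_2>\sqrt{2\alpha/(1-5\alpha)}$. For all sufficiently large $K$,*
$$f_\alpha(K,B)=\begin{cases}2^{\Theta(K/B)}&\text{if }2\le B\le\rho_1\sqrt K,\\[2pt] \widetilde{\mathcal O}(\sqrt K)&\text{if }B\ge\rho_2\sqrt K.\end{cases}$$
*The hidden constants depend only on $\alpha,\rho_1,\rho_2$. The lower bound in the first case holds for every $\alpha\in(0,1]$, and already on instances in general position with $d\le K$.*

## 7. Conclusions

A candidate list yields polynomial regret bounds only to a principal who can adapt often enough. For every rate $T^{1-\alpha}$ with fixed $\alpha\in(0,1/5)$, order $\sqrt K$ batches are necessary and sufficient in the worst case. Within a constant-factor range of $B$, the best leading factor falls from $2^{\Theta(\sqrt K)}$ to a polynomial.

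The two ends of this range differ by a factor that tends to $\sqrt e$ as $\alpha\to0$, and we do not locate the threshold between them. We also do not show that the factor $\log\log T$ in Theorem 6.2 is needed. Our hard instances have order $K$ outcomes, and we claim no matching bounds for $d\ll K$. Finally, the best exponent under unlimited adaptivity, which Bollini et al. ask about, is a separate question that we do not address.

## A. Proofs Omitted From Section 4

Let $\mu:=K/(Bk)>8$. Since $(K-2)/(Bk)\ge\mu-2$, we have $m>\mu-4$. Hence $m\ge5$ and $\gamma\in(0,1)$. Also $\epsilon\le1/4$.

**Proof of Lemma 4.1.** The number of outcomes is $3+Bkm\le2+Bk(m+1)\le K$.

*Validity.* Identity (1) means that
$$F_b=(1-\epsilon)F_{a^\star}+\epsilon F_{a_0}+\beta\nabla h_b,\qquad c_b=\tfrac38(1-\epsilon)-\beta h_b(0)+\zeta_b.$$
The entries of $\nabla y$ and of each $\nabla x_{i,s,j}$ sum to zero. So do those of $\nabla h_b$, and hence the entries of $F_b$ sum to one.

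On outcomes $0,1,2$, the entries of $\nabla h_b$ are at least $-m^2$, so those of $F_b$ are at least $3/16-\beta m^2>0$. On triples, the entries of $\nabla h_b$ are at least $-1$, so those of $F_b$ are at least $3/(16D)-\beta>0$. Finally, $h_b(0)\in\{0,m(m-1)\}$, which gives $9/32-1/16\le c_b\le3/8+1/16$.

*General position.* All the distributions are distinct. Indeed, the decoys have distinct gradients $\nabla h_b$, and only $a_0$ lacks full support. A wall differs from $a^\star$ on outcome $2$, and a key differs from $a^\star$ on every triple other than its own. Give the padding actions further distinct distributions.

Start from $a_0,a^\star$. Add the decoys in the prescribed order, and then the padding actions. When $b$ is added, its cost can be chosen from an open interval, and changing it translates each hyperplane $H_{a,b}$. By avoiding finitely many values, we make every $H_{a,b}$ differ from all hyperplanes between earlier actions. If $H_{a,b}=H_{a',b}$ for distinct earlier $a,a'$, then $u_a=u_{a'}$ on this hyperplane. It would thus equal $H_{a,a'}$, which we have excluded.

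*The optimum.* The agent's utility is nonnegative, so $u^P(p)\le u_{a(p)}(r)$. Since $h_b(r)=0$,
$$u_{a^\star}(r)=\tfrac18,\qquad u_{a_0}(r)=0,\qquad u_b(r)<\tfrac{1-\epsilon}8\quad\text{for every decoy }b.\tag{3}$$
Hence $\mathrm{OPT}\le1/8$.

Let $y^*:=m/(2(m-1))\le1$. Consider the contract that pays $1-y^*$ on outcome $1$, pays $1$ on outcome $2$, pays $y^*$ on each triple $(i,s,\sigma_{i,s})$, and pays zero elsewhere. Then $y=y^*$ and $x_{i,s,j}=p_{(i,s,j)}$, so $h_b=0$ for every existing decoy. Moreover, $u_{a_0}=0$ and
$$u_{a^\star}=\frac18-\frac{y^*}4\Big(1-\frac1m\Big)=0.$$
By (1), the existing decoys have negative utility. The tie is resolved in favor of $a^\star$, and the principal obtains $1/8$. ∎

**Proof of Lemma 4.2.** We may assume that the first inequality in (2), which does not involve $\sigma$, holds in every block. If $y=0$, then all $x_{i,s,j}$ vanish and the second inequality fails. If $y>0$, nonnegativity implies that at most $(1+1/m)/\gamma$ indices $j$ in a block have $x_{i,s,j}>\gamma y$. The probability that $\sigma_{i,s}$ is one of them is at most
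$$\frac{1+1/m}{\gamma m}=\frac{m^2-1}{e\,m^2}\le\frac1e.$$
The $k$ blocks are independent. ∎

**Proof of Lemma 4.3.** Take a block $s$ in which (2) fails. If the first inequality fails, the wall $(i,s)$ has $h_b>y$. If the second fails, the key $(i,s,\sigma_{i,s})$ has $h_b\ge w_i(1-\gamma)y$. In both cases, an existing wall or key of level $i$ satisfies
$$h_b\ge w_{i+1}\,y.\tag{4}$$

(i) A key $b'$ of a level greater than $i$ has $h_{b'}\le w_{i+1}y$ and $\zeta_{b'}>\zeta_b$. By (1) and (4), $u_{b'}(p)<u_b(p)$.

(ii) If $a(p)\ne a^\star$, then (3) gives $u^P(p)\le1/8-\epsilon/8$. The claim is also immediate if $u^P(p)\le1/16$. So suppose that $a(p)=a^\star$ and $u^P(p)>1/16$.

Let $\bar h$ be the largest value of $h_b(p)$ among existing decoys. By (4), $\bar h\ge wy\ge0$, and so
$$1-p_1\le y\le\bar h/w.$$
Every $x_{i,s,j}$ is at least $1-p_2$, so any wall gives $\bar h\ge m\big(m(1-p_2)-y\big)$. Hence
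$$1-p_2\le\frac{\bar h}{m^2}+\frac ym\le\frac{\bar h}w.$$
It follows that
$$\frac1{16}<u^P(p)\le\frac{1-p_1}4+\frac{1-p_2}4\le\frac{\bar h}{2w},$$
which gives $\bar h>w/8$.

The target is at least as good for the agent as the decoy attaining $\bar h$. By (1) and $u_{a_0}(p)\ge0$,
$$\epsilon\,u_{a^\star}(p)\ge\beta\bar h-\frac{\beta w}{16}\ge\frac{\beta w}{16}=\frac{\epsilon^2}{16}.$$
Thus $u^P(p)=1/8-u_{a^\star}(p)\le1/8-\epsilon/16$. ∎

**Proof of Theorem 4.4.** Draw $\sigma$ uniformly. Consider an auxiliary run of the algorithm in which, during batch $i$, the agent uses $A_\sigma$ without the keys of levels greater than $i$. Couple it with the real run by using the same internal randomness and the same random numbers to generate outcomes.

In the auxiliary run, the length $T_i$ and the contracts of batch $i$ are independent of $\sigma_i$. This holds even when past actions are revealed. By Lemma 4.2, the expected number of rounds of batch $i$ whose contract opens level $i$ is at most $e^{-k}\mathbb E[T_i]$. These bounds sum to $Te^{-k}\le1/2$. So, with probability at least $1/2$, there is no $i$ for which a contract of batch $i$ opens level $i$.

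On this event, Lemma 4.3(i) and induction on the batches show that the two runs have the same contracts, responses and outcomes. By Lemma 4.3(ii), every round of the real run then loses at least $\epsilon/16$. Losses are never negative, so some $\sigma$ has
$$R_T\ge\frac{T\epsilon}{32}=\frac{T}{128K}(1-\gamma)^{B/2}.$$
Finally, since $m>\mu-4$,
$$-\ln(1-\gamma)\le\frac\gamma{1-\gamma}=\frac e{m-1-e}\le\frac e{\mu-8}=\frac{eBk}{K-8Bk}.\qquad∎$$

## B. Proofs Omitted From Sections 2 and 5

**Proof of Lemma 2.2.** The functions $u_a$ are distinct and affine. Their maximum over $C$ is therefore attained by a unique action on a dense subset of $\mathcal P$, and that action is exposed. Continuity gives $U_{X(C)}=U_C$. In particular,
$$\min_{p\in\mathcal P}\ \max_{\lambda\in\Delta(X(C))}\Big(\sum_b\lambda_bu_b(p)-u_z(p)\Big)\ge0.$$
The expression is affine in each argument, so the minimax theorem provides $\lambda$.

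For fixed $\lambda$, the minimum over $p$ equals
$$c_z-\sum_b\lambda_bc_b+\sum_{\omega}\min\Big\{0,\ \sum_b\lambda_bF_{b,\omega}-F_{z,\omega}\Big\}.$$
Maximizing this concave function is a linear program. To decide whether $b$ is exposed and find a witness, maximize $v\le1$ subject to $q\in\mathcal P$ and $u_b(q)\ge u_a(q)+v$ for all $a\in C\setminus\{b\}$. The action is exposed exactly when the optimum is positive. ∎

**Proof of Lemma 5.1.** The function $v\mapsto U(vq)$ is a maximum of finitely many affine functions. Outside finitely many points, its derivative is $\langle q,F_{a(vq)}\rangle$. Since $U(0)=0$,
$$\mathbb E[\widehat U]=\int_0^1\langle q,F_{a(vq)}\rangle\,dv=U(q).$$
By Hoeffding's inequality, $\widehat U$ and all the $\widehat F(E_{b,a})$ are within $\tau$ of their means, except with probability at most $2(K+1)e^{-2\ell}\le T^{-2}$. Assume that they are.

If $a(q)=b$, the test accepts. Conversely, suppose that it accepts, and put $a:=a(q)$. Then $u_b(q)-u_a(q)\le2\tau$, and
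$$\|F_b-F_a\|_1=2\big(F_b(E_{b,a})-F_a(E_{b,a})\big)\le4\tau.$$
For every $p\in\mathcal P$, it follows that
$$u_b(p)-U(p)\le u_b(p)-u_a(p)=u_b(q)-u_a(q)+\langle p-q,F_b-F_a\rangle\le6\tau=\delta.$$
So $\mathrm{ex}(b)\le\delta$, and the test is correct.

For the second claim, suppose that $b\in A^\star\subseteq C$. Then $b$ is the unique best response at $q$, and a correct test accepts. ∎

**Proof of Lemma 5.2.** A batch has at most $K\lceil2\ell\theta\rceil$ plans, each with at most $K$ tests of $2N$ rounds. This gives the round count. At most $T$ tests are run, each on fresh outcomes, so all are correct with probability at least $1-1/T$.

*No existing action is deleted.* Suppose that all tests are correct and that $A^\star\subseteq C$ at the start of a batch. Follow the rejected prefix of a plan. If $A^\star\subseteq C_j$, then Lemma 5.1 gives $b_j\notin A^\star$, so $A^\star\subseteq C_{j+1}$. By induction, the prefix contains no existing action.

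*Some plan guesses correctly.* Define
$$\phi(b):=\max\{\mathrm{ex}(b)-\delta,0\},\qquad \Phi(C):=\max_{b\in C}\phi(b).$$
Call $b$ *bad* if $\phi(b)>0$. Correct tests reject bad actions.

Condition on the history before a batch that starts with a set $C$ having $\Phi(C)>0$. Call a pair $(z,M)\in C\times[K]$ *relevant* if
$$\phi(z)\ge\theta^{-1/M}\,\Phi(C).$$
At any step of a plan for $z$, its dominating mixture $\lambda$ satisfies $\mathrm{ex}(z)\le\sum_b\lambda_b\,\mathrm{ex}(b)$. Therefore
$$\phi(z)\le\sum_b\lambda_b\,\phi(b)\le\Phi(C)\sum_{b\text{ bad}}\lambda_b.$$
For a relevant pair, each draw is thus bad with conditional probability at least $\theta^{-1/M}$.

Call a plan *successful* for $(z,M)$ if its first $M$ actions are bad, or all its actions are bad when it has fewer than $M$. This has probability at least $1/\theta$. The probability that none of the plans for $z$ succeeds is at most $e^{-2\ell}=(2KT)^{-2}$. There are at most $K^2$ pairs and at most $T$ batches. So, with probability at least $1-1/T$, every relevant pair in every batch has a successful plan.

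*Every batch makes progress.* Assume this event and the correctness of all tests. Suppose that batch $i$ starts with $C$, deletes $n_i$ actions, and ends with $C^+$. Since $A^\star\subseteq C^+$, we have $M:=n_i+1\le K$.

Let $(z,M)$ be relevant, and take a successful plan. It has fewer than $M$ entries, since otherwise $M$ distinct actions would be deleted. So all its entries are rejected, and its last action $z$ is deleted. Consequently,
$$\Phi(C^+)\le\theta^{-1/(n_i+1)}\,\Phi(C).\tag{5}$$
This also holds trivially when $\Phi(C)=0$.

Since $\sum_in_i\le K$, the Cauchy–Schwarz inequality gives
$$\sum_{i=1}^L\frac1{n_i+1}\ge\frac{L^2}{K+L}=\frac1{\kappa(L)}.$$
Multiply (5) over the batches. The claim follows because the input set has $\Phi(C)\le\mathrm{gap}(C)$, and the output set has $\mathrm{gap}(C')\le\delta+\Phi(C')$. ∎

**Proof of Lemma 5.3.** Every action satisfies $u_a(p^\eta)=u_a(p)+\eta\,u^P(p,a)$. Applying this to $a(p)$ and to $a(p^\eta)$ gives
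$$\eta\,u^P(p)\le U(p^\eta)-U(p)\le\eta\,u^P\big(p,a(p^\eta)\big).$$
Replacing $U$ by $U_C$ changes the middle expression by at most $g$. Use the left inequality at an optimal contract and the right inequality at $\widetilde p$. With $a:=a(\widetilde p^{\,\eta})$, the choice of $\widetilde p$ yields
$$u^P(\widetilde p,a)\ge\mathrm{OPT}-2g/\eta.$$
Since $u^P(\widetilde p,a)\le1$,
$$u^P(\widetilde p^{\,\eta})=(1-\eta)\,u^P(\widetilde p,a)\ge\mathrm{OPT}-2g/\eta-\eta=\mathrm{OPT}-3\sqrt g.$$
To compute $\widetilde p$, maximize the concave piecewise linear function $u_b(p^\eta)-U_C(p)$ for each $b\in C$, and keep the best solution. ∎

## C. Full Algorithms and Proofs of the Regret Bounds

All three algorithms explore for at most $T_{\mathrm E}$ rounds, stopping if the horizon ends, and then offer the contract of Lemma 5.3. Suppose that, whenever $T_{\mathrm E}\le T$, exploration returns $C\supseteq A^\star$ with $\mathrm{gap}(C)\le g\le1$, except with probability $\pi$. Then
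$$R_T\le2T_{\mathrm E}+3T\sqrt g+2\pi T.\tag{6}$$
This also holds when $T_{\mathrm E}>T$, because $R_T\le2T$.

In each case we choose $\delta$ and show that $R_T=\mathcal O(T\sqrt\delta)$. We may assume $\delta\le1/4$, since otherwise any fixed contract satisfies this bound.

**Proof of Proposition 3.1.** Start with $C=A$. While some action exposed in $C$ has not been tested, test it at a witness with accuracy $\delta$, and delete it if it is rejected. With fixed rules for these choices, this is a binary decision tree of depth at most $K$.

If the tests are correct, Lemma 5.1 shows that $A^\star\subseteq C$ throughout. At the end, every exposed action has been accepted and has excess at most $\delta$. By Lemma 2.2, $\mathrm{gap}(C)\le\delta$.

Let $h:=\lceil K/(B-1)\rceil$. In each of $B-1$ batches, run the fewer than $2^h$ tests in the next $h$ levels of the tree, starting at the current node, and then follow their results. This gives $T_{\mathrm E}=\mathcal O(B2^h\ell/\delta^2)$, $g=\delta$ and $\pi\le1/T$. Take $\delta:=(B2^h\ell/T)^{2/5}$ in (6). ∎

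**Proof of Theorem 6.1.** Set
$$G:=BK^2\ell^2\ge1,\qquad \delta:=(G/T)^{2/(5+2\kappa)},$$
and run `Peel`$(A,B-1,\delta,\delta^{-\kappa})$. Since $\mathrm{gap}(A)\le1$, Lemma 5.2 gives $g=2\delta$, $\pi\le2/T$, and
$$T_{\mathrm E}=\mathcal O(G\delta^{-2-\kappa})=\mathcal O(T\sqrt\delta).$$
By (6), $R_T=\mathcal O(T\sqrt\delta)$, and
$$T\sqrt\delta=G^{\frac1{5+2\kappa}}\,T^{1-\frac1{5+2\kappa}}\le G^{1/5}\,T^{1-\frac1{5+2\kappa}}.$$
A plan requires $\mathcal O(K^2)$ linear programs and can be drawn just before its tests are run. Processing a batch takes time polynomial in its length and the input size. The algorithm is therefore efficient. ∎

**Proof of Theorem 6.2.** Set
$$\delta:=(K^{5/2}\ell^3/T)^{2/5},\qquad J:=\lceil\log_2\log_2(1/\delta)\rceil,\qquad L:=\lceil2\sqrt K\rceil.$$
Then $\kappa(L)\le1$. Since $\delta\ge T^{-2/5}$, we have $J=\mathcal O(\log\log T)$.

For $i=0,\dots,J$, let $\theta_i:=\delta^{-2^{-i}}$ and $\delta_i:=\delta\theta_i$. Thus $\delta_0=1$, $\delta_{i-1}=\theta_i\delta_i$, and $\theta_J\le2$. Starting from $C=A$, for $i=1,\dots,J$ replace $C$ by the output of `Peel`$(C,L,\delta_i,2\theta_i)$.

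Except with probability $2J/T$, the gap after phase $i$ is at most $2\delta_i$ for every $i$. Indeed, this holds for $i=0$, and Lemma 5.2 gives the inductive step
$$\delta_i+\frac{2\delta_{i-1}}{2\theta_i}=2\delta_i.$$
The final gap is therefore at most $g=4\delta$.

Since $\theta_i/\delta_i^2\le\delta^{-2}$ and $J=\mathcal O(\ell)$,
$$T_{\mathrm E}=\mathcal O(JLK^2\ell^2/\delta^2)=\mathcal O(K^{5/2}\ell^3/\delta^2)=\mathcal O(T\sqrt\delta).$$
By (6), $R_T=\mathcal O(T\sqrt\delta+J)=\mathcal O(K^{1/2}\ell^{3/5}T^{4/5})$. There are at most $JL+1$ batches, and efficiency follows as in Theorem 6.1. ∎

**Proof of Corollary 6.3.** *Lower bound for $B\le\rho_1\sqrt K$.* Let $\alpha\in(0,1]$. Choose $\xi\in(0,1/8)$ so small that
$$\alpha':=\frac{e\rho_1^2}{2(1-8\xi)}<\alpha.$$
Set $k:=\lfloor\xi K/B\rfloor$ and $T:=\lfloor e^k/2\rfloor$. We have $k\ge\xi\sqrt K/\rho_1-1$. For large $K$, it follows that $e^{k-1}<2T\le e^k$, so $k=\lceil\ln(2T)\rceil$. Also $K-8Bk\ge(1-8\xi)K$. Theorem 4.4 then gives
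$$f_\alpha(K,B)\ge\frac{T^\alpha e^{-\alpha'k}}{128K}\ge\frac{e^{(\alpha-\alpha')k}}{256\,e\,K}=2^{\Omega(K/B)}.$$
The last step uses $K/B\ge\sqrt K/\rho_1$.

*Upper bound for $2\le B\le\rho_1\sqrt K$.* For $\alpha<1/5$, we have $\sup_T\ell^{1/5}T^{\alpha-1/5}=\mathcal O(\log^{1/5}K)$. Proposition 3.1 gives $f_\alpha(K,B)\le\mathrm{poly}(K)\,2^{\mathcal O(K/B)}=2^{\mathcal O(K/B)}$.

*Upper bound for $B\ge\rho_2\sqrt K$.* Apply Theorem 6.1 with $\lceil\rho_2\sqrt K\rceil\le B$ batches. As $K\to\infty$,
$$\kappa\to\rho_2^{-2}<\frac{1-5\alpha}{2\alpha}.$$
For large $K$, the quantity $1/(5+2\kappa)$ therefore exceeds $\alpha$ by a positive constant. This slack absorbs the dependence of $\ell$ on $T$, leaving $f_\alpha(K,B)=\mathcal O(\sqrt K\log^{2/5}K)$. ∎
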